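# HOW MUCH ASSEMBLY VALUE CAN BE FOUND EFFICIENTLY: THE EXACT APPROXIMATION CURVE OF PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that some $k$ models in a pool jointly solve all $L$ subgoals on a fraction $v$ of the queries. How good a portfolio can be found in polynomial time? Recent work rules out a constant-factor approximation when $L$ is unbounded, and gives a guarantee only for a surrogate objective. We determine the answer exactly. For $L\ge3$, a deterministic algorithm reaches value $(1-e^{-v})^L$ with $k+L-1$ members, and exceeding this value by any positive constant is NP-hard. More generally, we prove matching bounds for every number of subgoals, every optimum value, every enlargement of the budget, and every floor $\eta$ on the composer's own competence. Two subgoals already exclude every constant factor. For $\eta>0$, the approximation threshold at budget exactly $k$ is an explicit one-variable minimum, asymptotic to $L^L(L-1)^{1-L}\eta^{L-1}$ as $\eta\to0$. We also determine the attainable value jointly in terms of coverage and the decomposability gap.

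## 1 INTRODUCTION

An assembly composer builds its answer from partial solutions supplied by several models. Anonymous (2027) formalized the resulting portfolio problem and showed that it is harder than the problem for composers that pick one member's answer. The selection objective has a $(1-1/e)$-approximation. By Theorem 7 of that paper, the assembly ceiling has no constant-factor approximation unless P = NP.

That theorem does not say what can be achieved. Its reduction spends one subgoal on each element of a set cover instance, so it gives no hardness for tasks with a bounded number of steps. The accompanying positive results (Theorems 9 and 18 there) compare the returned portfolio with the optimum of a logarithmic surrogate, which can be far below the true optimum.

We close the gap between these results. Our contributions are the following.

- **The exact approximation curve.** An explicit function of the true optimum is attainable in polynomial time, and it is NP-hard to exceed it at any point (Theorem 1).
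- **Sharp thresholds.** The curve gives inapproximability at $L=2$, the optimal ratio under an anchor floor, and the budget at which long tasks become approximable (Corollary 2).
- **A computational form of the ceiling dichotomy.** We find the attainable value as a function of both coverage and the decomposability gap. Coverage is recoverable at a linear rate. A small gap on its own is recoverable only to the power $L$ (Theorem 3).

## 2 RELATED WORK

**Coverage and Concave Utilities.** Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. This settles $L=1$. Taking $L$-tuples of his elements as queries also gives the endpoint $v=1$ of our hardness curve, but this product leaves a constant ratio for each fixed $L$. Dudycz et al. (2020) and Barman et al. (2021) obtained tight Poisson ratios for concave functions of coverage counts. Such ratios are forms of the correlation gap (Agrawal et al., 2012). Our reduction builds on their multi-prover framework and partition gadgets. Their soundness proofs use concavity to show that an uneven spread of the budget does not help. Assembly rewards an uneven spread, so we need a different argument.

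**Objectives with Increasing Returns.** Densest $k$-subhypergraph is the case of assembly in which each subgoal has a single solver. Manurangsi et al. (2021) exclude an $o(k)$-approximation for graphs under a strengthened planted clique hypothesis. The closest bound to ours is due to Ghoshal & Lee (2022). Under the Small Set Expansion Hypothesis, their Theorem 1.3 gives, for small $v$, hardness of distinguishing value $v$ from $O_L((v\log(1/v))^L)$. They also identify local control of the budget as an obstacle. For assembly we assume only P ≠ NP, remove the logarithms, and obtain the exact function. Our instances have many solvers per subgoal, so we claim nothing new about densest subhypergraph. Finally, the submodularity ratio gives general guarantees for greedy (Das & Kempe, 2011). These are tight for value oracles (Harshaw et al., 2019), which does not determine the threshold for explicit assembly instances.

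## 3 PRELIMINARIES

**Instances.** An instance has a pool $\mathcal M=[K]$, a budget $1\le k\le K$, and a finite list of queries $q$ with rational weights $w_q$ summing to one. On query $q$, member $m$ solves the subgoals in $B_{qm}\subseteq[L]$. The anchor, meaning the composer itself, solves subgoal $\ell$ with rational probability $a_{q\ell}$, independently over $\ell$. Let $U_q$ be the random set of subgoals it fails, and put $B_q(S)=\bigcup_{m\in S}B_{qm}$. The assembly value and its optimum are

$$V(S)=\sum_q w_q\,\mathbb P[U_q\subseteq B_q(S)]=\sum_q w_q\prod_{\ell\notin B_q(S)}a_{q\ell},\qquad \mathrm{OPT}=\max_{|S|\le k}V(S).$$

The instance has *floor* $\eta$ if every $a_{q\ell}\ge\eta$. Every instance has floor $0$. Shorter queries are padded with subgoals having $a_{q\ell}=1$. We use $0^0=1$.

**Relation to the earlier objectives.** Recording the anchor's outcomes as $a_{q\ell}\in\{0,1\}$ makes $V$ the ceiling $V^\dagger$ of Anonymous (2027) for an arbitrary explicit outcome distribution. Our results at $\eta=0$ therefore need no assumption on prerequisites or dependence. A positive floor corresponds to the anchor condition in their Assumption 8. It applies to their splice-capable ceiling $V^\ddagger$, and to $V^\dagger$ when there are no prerequisites. Appendix C treats competences given as probabilities.

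**The curve.** For a floor $\eta\in[0,1)$ and a budget multiplier $\beta>0$, define $\psi$ on $[0,1]$ and $f$ on $[\eta^L,1]$ by

$$\psi(p)=1-(1-\eta)e^{-\beta p},\qquad f\big(p+(1-p)\eta^L\big)=\psi(p)^L. \tag{1}$$

Let $\Psi=\Psi_{L,\eta,\beta}$ be the convex envelope of $f$, that is, the greatest convex function below it.

## 4 ONE CURVE SEPARATES THE TRACTABLE FROM THE HARD

### 4.1 MATCHING BOUNDS AT EVERY OPTIMUM

**Theorem 1 (Exact approximation curve).** *Let $L\ge1$, and let $\eta\in[0,1)$ and $\beta>0$ be rational.*

*(a) On every instance with floor $\eta$, a deterministic algorithm returns $S$ with*

$$|S|\le\lceil\beta k\rceil+L-1,\qquad V(S)\ge\Psi(\mathrm{OPT}).$$

*Its running time is polynomial in the instance size and $\lceil\beta k\rceil$, even when $L$ is part of the input.*

*(b) Fix $L,\eta,\beta$, a rational $v\in[\eta^L,1]$, and $\epsilon>0$. A polynomial-time reduction from SAT produces instances with floor $\eta$ such that:*

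- *if the formula is satisfiable, then $\mathrm{OPT}\ge v$;*
- *otherwise, $V(S)\le\Psi(v)+\epsilon$ for every $S$ with $|S|\le\beta k+L$.*

*In these instances, each member solves at most one subgoal of each query.*

Thus no polynomial-time algorithm improves (a) by a constant at any value of the optimum, unless P = NP. The extra $L-1$ members cannot be removed from the exact statement. For one query with $k=L$ specialists, no help from the anchor, and $\beta=1/L$, any positive value takes $L$ members. Their effect vanishes as $k$ grows, as part (ii) below shows.

**Corollary 2 (Three thresholds).**

*(i) For $\eta=0$ and $\beta=1$, we have $\Psi(v)=(1-e^{-v})^L$ if $L\ge3$, and also if $L=2$ and $v\le1/2$. Unless P = NP, assembly with $L=2$ has no polynomial-time constant-factor approximation, even with any constant multiple of the budget.*

*(ii) Fix $L$ and a rational $\eta\in(0,1)$, and set*

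$$\rho(L,\eta)=\min_{0\le p\le1}\frac{\big(1-(1-\eta)e^{-p}\big)^L}{p+(1-p)\eta^L}.$$

*For every $\epsilon>0$, a $(\rho-\epsilon)$-approximation with at most $k$ members can be found in polynomial time, and finding a $(\rho+\epsilon)$-approximation is NP-hard. For fixed $L\ge2$ and $\eta\to0$,*

$$\rho(L,\eta)=(1+o(1))\frac{L^L}{(L-1)^{L-1}}\,\eta^{L-1}.$$

*(iii) Let $\eta=0$, $L\to\infty$, and $\beta/\ln L\to\lambda$. Then $\Psi(v)\to0$ if $\lambda<1$, and $\Psi(v)\to(\lambda v-1)^+/(\lambda-1)$ if $1<\lambda<\infty$.*

For long tasks, part (iii) places the onset of a nonvanishing guarantee at $(k\ln L)/v$ members. At $v=1$ this is the familiar set cover threshold.

### 4.2 THE DIFFICULTY LIES IN THE DECOMPOSABILITY GAP

In this subsection the anchor's outcomes are recorded, so $a_{q\ell}\in\{0,1\}$. Following Anonymous (2027), let the coverage $C(S)$ be the weight of queries solved entirely by the anchor or by one member of $S$, and let $\Delta(S)=V(S)-C(S)$. Their ceiling dichotomy characterizes when $\Delta$ vanishes. We determine how much value each of the two terms makes attainable.

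Let $\Psi_2$ be the convex envelope, on the triangle $\{g,p\ge0,\ g+p\le1\}$, of

$$f_2(g,p)=1-e^{-\beta g}\big[1-(1-e^{-\beta p})^L\big].$$

**Theorem 3 (Coverage versus distributed solvability).** *Let $L\ge2$, let $\beta>0$ be rational, and let $(c,d)$ be a rational point of the triangle. Call an instance $(c,d)$-good if some $S^\star$ with $|S^\star|\le k$ has $C(S^\star)\ge c$ and $\Delta(S^\star)\ge d$.*

*(a) Given $(c,d)$ and a $(c,d)$-good instance, one can find $S$ with $V(S)\ge\Psi_2(c,d)$ within the size and time bounds of Theorem 1(a).*

*(b) For fixed parameters and $\epsilon>0$, a polynomial-time reduction maps satisfiable formulas to $(c,d)$-good instances. It maps unsatisfiable formulas to instances with $V(S)\le\Psi_2(c,d)+\epsilon$ for all $|S|\le\beta k+L$.*

On the two axes,

$$\Psi_2(c,0)=(1-e^{-\beta})c,\qquad \Psi_2(0,d)=\Psi_{L,0,\beta}(d)\le(\beta d)^L.$$

The same ceiling can therefore support very different guarantees, depending on how it divides between $C$ and $\Delta$.

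### 4.3 COORDINATION AMONG MEMBERS CAN BE HIDDEN

Both lower bounds come from one reduction. Let $\mathcal T$ be a finite nonempty set of *types* of evidence. A *typed query distribution* is a weighted list of queries on each of which every member supplies at most one type. Write $T_q(S)$ for the set of types that $S$ supplies on $q$.

For a distribution $\mu$ on subsets of $\mathcal T$, put $p_\omega=\mathbb P_{Y\sim\mu}[\omega\in Y]$. Let $\Pi_\mu$ contain each type $\omega$ independently with probability $1-e^{-\beta p_\omega}$.

**Proposition 4 (Hidden coordination).** *Fix $\mathcal T$, $\beta>0$, $\epsilon>0$, and a finite list of rational distributions $\mu$. A polynomial-time reduction from SAT outputs a pool, a budget $k$, and one typed query distribution on that pool for each $\mu$, with these properties.*

- *If the formula is satisfiable, a single portfolio $S^\star$ of size $k$ has $T_q(S^\star)\sim\mu$ for every $\mu$ on the list.*
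- *Otherwise, for every $\mu$ on the list, every $S$ with $|S|\le\beta k+|\mathcal T|$, and every monotone $\phi:2^{\mathcal T}\to[0,1]$,*

$$\mathbb E_q\,\phi(T_q(S))\le\mathbb E\,\phi(\Pi_\mu)+\epsilon.$$

The main task is to stop a portfolio from concentrating its budget on a small share of the queries. We group members into blocks and let each query involve many blocks. Padding with independent dummy coordinates, an idea going back to Feige & Kilian (2000), makes these blocks nearly uncorrelated. A portfolio could still overload a few blocks by an amount comparable to the number of blocks per query. We therefore draw that number from many widely separated scales, and no portfolio can exploit more than a small fraction of them.

## 5 AN ALGORITHM THAT ATTAINS THE CURVE

**Stage 1: concave relaxation.** For $y\in[0,1]^L$, let

$$J_q(y)=\mathbb E\min_{\ell\in U_q}y_\ell,$$

where the empty minimum is $1$. This is the Lovász extension of the query's value (Lovász, 1983). We solve

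$$\max\ \sum_qw_qJ_q(y_q)\quad\text{subject to}\quad x\ge0,\quad\sum_mx_m=k,\quad 0\le y_{q\ell}\le\min\Big\{1,\sum_{m:\,\ell\in B_{qm}}x_m\Big\}. \tag{2}$$

**Stage 2: greedy on a look-ahead potential.** Imagine drawing members independently from $x/k$. Subgoals compete for the draws, so multiplying their coverage probabilities need not give a lower bound. Reserving one draw for each competing subgoal repairs this, and gives a pessimistic estimator in the sense of Raghavan (1988).

**Lemma 5 (Look-ahead potential).** *Let $T\subseteq[L]$ be any random set, and let $b_\ell=\mathbb P[\ell\in T]$. Define*

$$G_t(U)=\prod_{\ell\in U}\big(1-(1-b_\ell)^{t-|U|+1}\big)\quad\text{if }|U|\le t,$$

*and $G_t(U)=0$ otherwise. Then $G_0(U)=\mathbb 1\{U=\emptyset\}$, and $\mathbb E\,G_{t-1}(U\setminus T)\ge G_t(U)$ for all $t\ge1$.*

Let $G^q$ be this function for $T=B_{qm}$ with $m\sim x/k$, and set

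$$P_t(S)=\sum_qw_q\,\mathbb E\,G^q_t\big(U_q\setminus B_q(S)\big). \tag{3}$$

Start with $S=\emptyset$ and $t=\lceil\beta k\rceil+L-1$. While $t>0$, add a member $m\in\mathcal M$ maximizing $P_{t-1}(S\cup\{m\})$, and decrease $t$ by one.

**Stage 3: certificate.** The optimum of (2) bounds OPT from above, and the initial potential bounds the returned value from below. The next lemma connects them. It shows that unequal coverage rates across subgoals never push a query below the envelope generated by equal rates.

**Lemma 6 (Equal rates are extremal).** *Suppose that $\kappa\ge0$ and $f(v)\ge\kappa v-\tau$ on $[\eta^L,1]$. For every query with floor $\eta$ and every $y\in[0,1]^L$,*

$$\prod_{\ell=1}^L\big(1-(1-a_{q\ell})e^{-\beta y_\ell}\big)\ge\kappa J_q(y)-\tau.$$

The algorithm does not use $\eta$, so one run satisfies the guarantee for every valid floor.

## 6 CONCLUSIONS AND FUTURE WORK

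Unless P = NP, the assembly value that can be guaranteed efficiently is the convex envelope of Eq. (1). With one subgoal this envelope is affine. With $L$ subgoals and no floor, it vanishes to order $L$ at the origin.

The results have three limitations. The lower bounds are asymptotic and use very large pools. The objective is a ceiling, so it does not model errors in combining evidence. For splice-free composition with prerequisites, we cover the ceiling at floor zero but do not determine the benefit of a positive intrinsic floor. The curves under knapsack budgets and per-family quotas are also left open.

## A DEFERRED STATEMENTS

A label cover instance is a bipartite graph $(\mathcal U,\mathcal W,E)$, regular on each side, with maps $\pi_e:\Sigma\to\Gamma$ on its edges. A labeling assigns elements of $\Sigma$ to $\mathcal U$ and elements of $\Gamma$ to $\mathcal W$. It satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. We may assume $|\mathcal U|\ge2$. The following is the only hardness result we import.

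**Theorem 7 (Label cover; Arora et al., 1998; Raz, 1998; regular form from Feige, 1998).** *For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial-time reduction from SAT to label cover with these properties. Satisfiable formulas give instances in which some labeling satisfies every edge. Unsatisfiable formulas give instances in which every labeling satisfies at most a $\delta$ fraction of the edges.*

**Lemma 8 (Rational mixtures).** *Let $F$ be continuous on an interval or triangle with rational vertices, let $\underline F$ be its convex envelope, and let $z$ be a rational point of the domain. For every $\epsilon>0$, some random point $Z$, with finitely many rational values and rational probabilities, satisfies $\mathbb EZ=z$ and $\mathbb EF(Z)\le\underline F(z)+\epsilon$.*

## B PROOFS

### B.1 PROOF OF LEMMA 5

The formula for $G_0$ is immediate. For the inequality, we may assume $U\ne\emptyset$ and $G_t(U)>0$. Put $s=t-|U|+1\ge1$. For $\ell\in U$, let

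$$u_\ell=1-(1-b_\ell)^s>0,\qquad u'_\ell=1-(1-b_\ell)^{s-1}.$$

If $T$ meets $U$, the exponent in $G_{t-1}(U\setminus T)$ is at least $s$. Hence

$$\frac{G_{t-1}(U\setminus T)}{G_t(U)}\ge\prod_{\ell\in T\cap U}\frac1{u_\ell}\ge1+\sum_{\ell\in T\cap U}\frac{1-u_\ell}{u_\ell}.$$

If $T$ misses $U$, the ratio equals

$$\prod_{\ell\in U}\frac{u'_\ell}{u_\ell}\ge1-\sum_{\ell\in U}\frac{u_\ell-u'_\ell}{u_\ell}.$$

The second case has probability at most $1-b_\ell$ for each $\ell\in U$. Therefore

$$\frac{\mathbb E\,G_{t-1}(U\setminus T)}{G_t(U)}-1\ge\sum_{\ell\in U}\frac{b_\ell(1-u_\ell)-(1-b_\ell)(u_\ell-u'_\ell)}{u_\ell}.$$

Both terms in each numerator equal $b_\ell(1-b_\ell)^s$, so the right side is zero. □

### B.2 PROOF OF LEMMA 6

Drop the index $q$. For $\theta\in[0,1]$, let $X_\ell(\theta)=1$ if $\theta\le y_\ell$, and $X_\ell(\theta)=a_\ell$ otherwise. Then

$$J(y)=\int_0^1\mathbb P[\theta\le y_\ell\text{ for all }\ell\in U]\,d\theta=\int_0^1\prod_\ell X_\ell(\theta)\,d\theta.$$

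Both sides of the lemma are affine in each $a_\ell$, so it suffices to treat $a_\ell\in\{\eta,1\}$. If $a_\ell=1$, replace $(a_\ell,y_\ell)$ by $(\eta,1)$. This preserves $J$ and does not increase the left side. We may thus assume that every $a_\ell=\eta$, and we must show

$$\prod_\ell\psi(y_\ell)\ge\kappa J(y)-\tau. \tag{4}$$

We use induction on the number of coordinates of $y$ below $1$. If there are none, (4) is the hypothesis at $v=1$. Otherwise, relabel so that $y_1=\min_\ell y_\ell<1$.

*Case $\tau\le\kappa y_1$.* Let $\nu$ be $\kappa$ times Lebesgue measure on $(y_1,1]$, plus an atom of mass $\kappa y_1-\tau$ at $0$. This is a nonnegative measure. Every $X_\ell$ equals $1$ on $[0,y_1]$, so

$$\int\prod_\ell X_\ell\,d\nu=\kappa J(y)-\tau,\qquad \int X_\ell^L\,d\nu=\kappa\big(y_\ell+(1-y_\ell)\eta^L\big)-\tau\le\psi(y_\ell)^L.$$

Hölder's inequality with $L$ equal exponents gives (4).

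*Case $\tau>\kappa y_1$.* Let $y'$ be $y$ with its first coordinate raised to $1$. Since $X_1=\eta$ on $(y_1,1]$, we have $J(y)=y_1+\eta(J(y')-y_1)$. By induction,

$$\kappa J(y)-\tau=\eta\big(\kappa J(y')-\tau\big)-(1-\eta)(\tau-\kappa y_1)\le\eta\,\psi(1)\prod_{\ell>1}\psi(y_\ell).$$

Finally, $\eta\,\psi(1)\le\eta\le\psi(y_1)$, which gives (4). □

### B.3 PROOF OF THEOREM 1(a)

*Running time.* For an ordering $\ell_1,\dots,\ell_L$ of the subgoals, consider the affine function

$$\prod_\ell a_{q\ell}+\sum_{i=1}^L y_{\ell_i}(1-a_{q\ell_i})\prod_{j<i}a_{q\ell_j}.$$

It is the expected value of $y$ at the first element of $U_q$, counted as $1$ if $U_q$ is empty. Thus $J_q$ is the minimum of these functions, and sorting $y$ in increasing order finds a minimizer. After introducing one variable for each $J_q(y_q)$, (2) is a rational linear program with a polynomial-time separation oracle. The ellipsoid method solves such programs exactly in polynomial time (Grötschel et al., 1988).

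To evaluate (3), split according to $n=|U_q\setminus B_q(S)|$. For $n\le t$, the contribution to the expectation for query $q$ is the coefficient of $z^n$ in

$$\prod_{\ell\notin B_q(S)}\Big(a_{q\ell}+z(1-a_{q\ell})\big(1-(1-b_{q\ell})^{t-n+1}\big)\Big),\qquad b_{q\ell}=\frac1k\sum_{m:\,\ell\in B_{qm}}x_m.$$

These coefficients are computable in polynomial time.

*Value.* By Lemma 5, a random $m\sim x/k$ satisfies $\mathbb E\,P_{t-1}(S\cup\{m\})\ge P_t(S)$. The greedy step therefore never decreases the potential. Also $P_0=V$.

Let $t_0=\lceil\beta k\rceil+L-1$. Every exponent in $G^q_{t_0}$ is at least $\beta k$, and $b_{q\ell}\ge y_{q\ell}/k$. The output thus satisfies

$$V(S)\ge P_{t_0}(\emptyset)\ge\sum_qw_q\,\mathbb E\prod_{\ell\in U_q}(1-e^{-\beta y_{q\ell}})=\sum_qw_q\prod_\ell\big(1-(1-a_{q\ell})e^{-\beta y_{q\ell}}\big).$$

The optimum of (2) is at least OPT, as the indicator of an optimal portfolio of size $k$ shows. Lemma 6 now gives $V(S)\ge\kappa\,\mathrm{OPT}-\tau$ for every affine minorant $\kappa v-\tau$ of $f$ with $\kappa\ge0$.

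The envelope $\Psi$ is the supremum of all affine minorants. Those with negative slope can be omitted, because they lie below the constant $f(\eta^L)$, which is a minorant since $f$ is increasing. Hence $V(S)\ge\Psi(\mathrm{OPT})$. □

### B.4 PROOF OF PROPOSITION 4

*Parameters and pool.* Assume $\epsilon\le1$. Put $r=|\mathcal T|$ and $D=\beta+1$. Choose an integer $R\ge9rD/\epsilon$, and set

$$H=R^{4R^4},\qquad\delta=\frac1{RH^4}.$$

Apply Theorem 7 with this $\delta$. A *block* is a tuple $\mathbf u\in\mathcal U^H$. The members are the pairs $(\mathbf u,\mathbf z)$ with $\mathbf z\in\Sigma^H$. The budget is the number of blocks, $k=|\mathcal U|^H$. None of this depends on $\mu$.

*Queries.* For a given $\mu$, consider the following experiment.

1. Draw $s\in[R^4]$, $j\in[H]$, and $w\in\mathcal W$ uniformly and independently. Put $h=R^{4s}$, so that $r\le h\le H$.
2. Independently for each $i\in[h]$, draw a uniform edge $e_i$ at $w$. Form a block $\mathbf u^i$ whose $j$th coordinate is the endpoint of $e_i$ in $\mathcal U$ and whose other coordinates are independent and uniform.
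3. Independently for each $\gamma\in\Gamma$, draw $Y_\gamma\sim\mu$ and a uniform injection $Y_\gamma\to[h]$. Let $\xi_\gamma(i)$ be the type sent to $i$, or $\bot$ if there is none.

A query is an outcome of this experiment, conditioned on the blocks $\mathbf u^i$ being distinct. Member $(\mathbf u^i,\mathbf z)$ supplies $\xi_{\pi_{e_i}(z_j)}(i)$, where $\bot$ means nothing. Members in other blocks supply nothing. All parameters are constants, so the queries and their rational weights can be listed in polynomial time.

*Completeness.* Take a labeling that satisfies every edge. Let $S^\star$ contain, for each block, the member carrying the labels of its coordinates. If $\gamma$ is the label of $w$, the chosen member in block $\mathbf u^i$ supplies $\xi_\gamma(i)$. Thus $T_q(S^\star)=Y_\gamma$, which has law $\mu$ given any outcome of steps 1 and 2.

*Soundness: setup.* Suppose the formula is unsatisfiable, and fix $S$ with $|S|\le\beta k+r$. Let $S_{\mathbf u}=\{\mathbf z:(\mathbf u,\mathbf z)\in S\}$, and call $\sigma(\mathbf u)=|S_{\mathbf u}|$ the *load* of the block. Since $k\ge2^H\ge rR$, a uniform block has

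$$\mathbb E\sigma\le\beta+1/R\le D.$$

We work in the unconditioned experiment and define

$$\Gamma_i=\{\pi_{e_i}(z_j):\mathbf z\in S_{\mathbf u^i}\},\qquad T=\{\xi_\gamma(i):i\in[h],\ \gamma\in\Gamma_i\}\setminus\{\bot\}.$$

When the blocks are distinct, $T=T_q(S)$. Two blocks coincide with probability at most $\binom H2 2^{-(H-1)}\le1/R$. Hence

$$\mathbb E_q\,\phi(T_q(S))\le\mathbb E\,\phi(T)+1/R. \tag{5}$$

*Step 1: the total load is controlled.* We claim that, with probability at least $1-4D/R$,

$$\max_i\sigma(\mathbf u^i)\le H\qquad\text{and}\qquad\sum_i\sigma(\mathbf u^i)\le(\beta+2/R)h. \tag{6}$$

By regularity, each $\mathbf u^i$ is a uniform block, even given $s$ and $j$. Markov's inequality and a union bound show that some load exceeds $hR$ with probability at most $D/R$.

Next, let $I_s=(h/R^3,hR]=(R^{4s-3},R^{4s+1}]$. Given $s$, the probability that some load lies in $I_s$ is at most

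$$h\,\mathbb P[\sigma\in I_s]\le R^3\,\mathbb E\big[\sigma\,\mathbb 1\{\sigma\in I_s\}\big].$$

The intervals $I_s$ are disjoint. Averaging over the $R^4$ values of $s$ bounds this probability by $D/R$.

It remains to control the small loads. Fix $s$ and put $\tilde\sigma=\sigma\,\mathbb 1\{\sigma\le h/R^3\}$. For a uniform block,

$$\operatorname{Var}\tilde\sigma\le\mathbb E\tilde\sigma^2\le Dh/R^3.$$

Let $\tilde\sigma_j(u)=\mathbb E[\tilde\sigma(\mathbf u)\mid u_j=u]-\mathbb E\tilde\sigma$. The functions $\mathbf u\mapsto\tilde\sigma_j(u_j)$ are the projections of $\tilde\sigma-\mathbb E\tilde\sigma$ onto mutually orthogonal subspaces. Thus $\sum_j\mathbb E\tilde\sigma_j^2\le\operatorname{Var}\tilde\sigma$.

For $i\ne i'$, the blocks $\mathbf u^i$ and $\mathbf u^{i'}$ are independent and identically distributed given $(j,w)$. Write $u\sim w$ for the endpoint of a uniform edge at $w$. Jensen's inequality gives

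$$\operatorname{Cov}\big(\tilde\sigma(\mathbf u^i),\tilde\sigma(\mathbf u^{i'})\big)=\mathbb E_{j,w}\big(\mathbb E_{u\sim w}\tilde\sigma_j(u)\big)^2\le\frac1H\sum_j\mathbb E\tilde\sigma_j^2\le\frac{\operatorname{Var}\tilde\sigma}{H}.$$

Consequently,

$$\operatorname{Var}\sum_i\tilde\sigma(\mathbf u^i)\le(h+h^2/H)\operatorname{Var}\tilde\sigma\le2Dh^2/R^3.$$

The sum has mean at most $(\beta+1/R)h$. By Chebyshev's inequality, it exceeds $(\beta+2/R)h$ with probability at most $2D/R$. Outside the three bad events, $\sigma=\tilde\sigma$ on all sampled blocks, and (6) holds.

*Step 2: different blocks use different labels.* Fix $s$, $j$, and $i\ne i'$. Let $\pi^\ast$ be the conditional probability that $\Gamma_i\cap\Gamma_{i'}\ne\emptyset$ and both loads are at most $H$.

We label the label cover instance at random. To label $u\in\mathcal U$, draw a uniform block $\mathbf u$ with $u_j=u$, draw a uniform $\mathbf z\in S_{\mathbf u}$, and use $z_j$. If $S_{\mathbf u}$ is empty, use a fixed label. To label $w\in\mathcal W$, draw a uniform edge $e'$ at $w$, run an independent copy of this procedure at its other endpoint, and apply $\pi_{e'}$.

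For a uniform edge, the two edges and two blocks involved have the joint law of $(e_i,\mathbf u^i,e_{i'},\mathbf u^{i'})$. On the event defining $\pi^\ast$, the two projected labels agree with probability at least $H^{-2}$. The labeling therefore satisfies an expected fraction of at least $\pi^\ast/H^2$ of the edges, so $\pi^\ast\le H^2\delta$.

A union bound over pairs costs at most $H^4\delta=1/R$. Hence, with probability at least $1-(4D+1)/R$, both (6) holds and the sets $\Gamma_i$ are pairwise disjoint.

*Step 3: comparison with independent types.* Fix such an outcome of steps 1 and 2 of the experiment. The variables $\xi_\gamma(i)$ defining $T$ have distinct indices $\gamma$, so they are independent. Each equals $\omega$ with probability $p_\omega/h$. Their number $N$ is at most $(\beta+2/R)h$.

Extend them to an infinite independent sequence with the same law, and let $M$ be an independent Poisson variable of mean $\beta h$. By Poisson splitting, the set of types among the first $M$ terms has the law of $\Pi_\mu$. It contains $T$ unless some term with index in $(M,N]$ differs from $\bot$. That event has probability at most

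$$\frac rh\,\mathbb E(N-M)^+\le\frac rh\Big(\frac{2h}R+\sqrt{\beta h}\Big)\le\frac{3rD}R.$$

Since $\phi$ is monotone with values in $[0,1]$, combining these bounds with (5) gives

$$\mathbb E_q\,\phi(T_q(S))\le\mathbb E\,\phi(\Pi_\mu)+\frac{2+4D+3rD}R\le\mathbb E\,\phi(\Pi_\mu)+\epsilon.\qquad\square$$

### B.5 PROOF OF LEMMA 8 AND THEOREM 1(b)

*Rational mixtures.* The value $\underline F(z)$ is the infimum of $\mathbb EF(Z)$ over finitely supported $Z$ with mean $z$. Take one within $\epsilon/2$ of the infimum. Take also a rational triangulation of the domain on whose cells $F$ varies by at most $\epsilon/2$.

Round $Z$ to a vertex of its cell, with barycentric coordinates as probabilities. This preserves the mean and adds at most $\epsilon/2$ to $\mathbb EF(Z)$. The distributions on the grid with mean $z$ form a rational polytope. The linear function $\mathbb EF(Z)$ is minimized at one of its vertices, which is rational. This proves Lemma 8.

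*The reduction.* By Lemma 8, there is a finitely supported rational random variable $p\in[0,1]$, with rational probabilities, such that

$$\mathbb E[p+(1-p)\eta^L]=v,\qquad\mathbb E\,\psi(p)^L\le\Psi(v)+\epsilon/2.$$

Let $\mathcal T=[L]$. Let $\mu_p$ give probability $p$ to $[L]$ and $1-p$ to $\emptyset$. Apply Proposition 4 with error $\epsilon/2$, and mix the resulting query distributions according to the law of $p$.

A member supplying type $\ell$ solves exactly subgoal $\ell$, and every $a_{q\ell}$ equals $\eta$. Then $V(S)=\mathbb E_q\,\phi(T_q(S))$ for the monotone function $\phi(T)=\eta^{L-|T|}$.

If the formula is satisfiable, $V(S^\star)=v$. Otherwise, note that

$$\mathbb E\,\phi(\Pi_{\mu_p})=(1-e^{-\beta p}+\eta e^{-\beta p})^L=\psi(p)^L.$$

Every $S$ with $|S|\le\beta k+L$ therefore has $V(S)\le\Psi(v)+\epsilon$. □

### B.6 PROOF OF COROLLARY 2

*(i)* For $\eta=0$ and $\beta=1$, we have $f(v)=(1-e^{-v})^L$. For $L\ge2$,

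$$f''(v)=Le^{-v}(1-e^{-v})^{L-2}(Le^{-v}-1).$$

If $L\ge3$, this is nonnegative on $[0,1]$, so $\Psi=f$.

If $L=2$, then $f$ is convex up to $\ln2$ and concave afterwards. Its tangent at $1/2$ takes the value $1-e^{-1/2}<0.394$ at $v=1$, whereas $f(1)>0.399$. That tangent therefore lies below $f$ throughout. Following $f$ up to $1/2$ and the tangent afterwards gives a convex minorant, so $\Psi=f$ on $[0,1/2]$.

For $L=2$ and any fixed $\beta$, we have $\Psi(v)\le\beta^2v^2$. Theorem 1(b) with $\epsilon=v^2$ excludes every ratio above $(\beta^2+1)v$, and $v$ can be arbitrarily small.

*(ii)* At $\beta=1$ we have $\rho=\min_vf(v)/v$, so $\Psi(v)\ge\rho v$. With $z=(1-\eta)e^{-\beta p}$,

$$\frac{\partial}{\partial\beta}\psi(p)^L=pLz(1-z)^{L-1}\in[0,1].$$

Lowering $\beta$ by some amount therefore lowers $f$, and hence $\Psi$, by at most that amount.

Assume $\epsilon\le1$. If $k\ge L/(\epsilon\eta^L)$, apply Theorem 1(a) with $\beta=(k-L+1)/k$. It returns at most $k$ members. Since $\mathrm{OPT}\ge\eta^L$, their value is at least

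$$\rho\,\mathrm{OPT}-L/k\ge(\rho-\epsilon)\,\mathrm{OPT}.$$

For smaller $k$, exhaustive search takes polynomial time.

For hardness, take $\beta=1$ and a rational $v$ with $f(v)<(\rho+\epsilon/2)v$. Apply Theorem 1(b) with error $\epsilon v/2$. A $(\rho+\epsilon)$-approximation separates the two cases.

For the asymptotics, we use the identity

$$\min_{x>0}\frac{(a+x)^L}{x}=\frac{L^L}{(L-1)^{L-1}}\,a^{L-1},$$

whose minimum is attained at $x=a/(L-1)$. Since $\psi(p)\le\eta+p$, taking $p=\eta/(L-1)$ gives the upper bound. In particular, $\rho\to0$.

A minimizing $p$ satisfies $(1-e^{-p})^L\le\rho$. Hence $p\to0$ and $\psi(p)=(1-o(1))(\eta+p)$. The denominator in $\rho$ is at most $x=p+\eta^L$. The identity with $a=\eta-\eta^L$ gives the lower bound.

*(iii)* Here $f(v)=(1-L^{-(\lambda+o(1))v})^L$. This tends to $0$ when $\lambda v<1$ and to $1$ when $\lambda v>1$. The case $\lambda<1$ follows.

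Suppose $\lambda>1$, and fix $0<v_-<1/\lambda<v_+<1$. Monotonicity of $f$ and convexity of $\Psi$ give

$$f(v_+)\frac{(v-v_+)^+}{1-v_+}\le\Psi(v)\le f(v_-)+\frac{(v-v_-)^+}{1-v_-}.$$

Let $L\to\infty$, and then let $v_\pm\to1/\lambda$. □

### B.7 PROOF OF THEOREM 3

*(a)* Each $U_q$ is now deterministic. Find $x\ge0$ with $\sum_mx_m=k$, and points $(g_q,p_q)$ of the triangle with $\sum_qw_q(g_q,p_q)=(c,d)$, such that every query with $U_q\ne\emptyset$ satisfies

$$g_q\le\sum_{m:\,B_{qm}=[L]}x_m,\qquad p_q\le\sum_{m:\,\ell\in B_{qm}\ne[L]}x_m\quad\text{for all }\ell\in U_q.$$

This linear system is feasible. Take $x$ at least the indicator of $S^\star$. Set $g_q=1$ on the queries counted by $C(S^\star)$, set $p_q=1$ on those counted by $\Delta(S^\star)$, and set all other entries to zero. Then scale $g$ and $p$ down to the required means.

Fix a query and draw $m\sim x/k$. Let $b_0=\mathbb P[B_{qm}=[L]]$. Form $G_t$ from the conditional law of $B_{qm}$ given $B_{qm}\ne[L]$, using any law if $b_0=1$. Define

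$$\widehat G_t(U)=1-(1-b_0)^t\big(1-G_t(U)\big).$$

Then $\widehat G_0(U)=\mathbb 1\{U=\emptyset\}$. By Lemma 5,

$$\mathbb E\,\widehat G_{t-1}(U\setminus B_{qm})\ge b_0+(1-b_0)\big[1-(1-b_0)^{t-1}(1-G_t(U))\big]=\widehat G_t(U).$$

Stage 2 can therefore be run with $\widehat G$ in place of $G$.

Let $t_0=\lceil\beta k\rceil+L-1$. If $U_q\ne\emptyset$, then $b_0\ge g_q/k$, and each $\ell\in U_q$ has conditional probability at least $p_q/k$. Thus $\widehat G_{t_0}(U_q)\ge f_2(g_q,p_q)$. If $U_q=\emptyset$, the potential is $1$ and the same inequality holds. Jensen's inequality gives

$$V(S)\ge\sum_qw_qf_2(g_q,p_q)\ge\sum_qw_q\Psi_2(g_q,p_q)\ge\Psi_2(c,d).$$

*(b)* By Lemma 8, choose a finitely supported rational distribution of points $(g,p)$ with mean $(c,d)$ and $\mathbb Ef_2(g,p)\le\Psi_2(c,d)+\epsilon/2$.

Let $\mathcal T=[L]\cup\{\ast\}$. Type $\ell$ solves only subgoal $\ell$, type $\ast$ solves every subgoal, and the anchor solves none. Let $\mu_{g,p}$ give probability $g$ to $\{\ast\}$, probability $p$ to $[L]$, and the remainder to $\emptyset$. Apply Proposition 4 with error $\epsilon/2$, and mix over $(g,p)$.

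If the formula is satisfiable, then $C(S^\star)=c$ and $\Delta(S^\star)=d$, because $L\ge2$. Otherwise, use

$$\phi(T)=\mathbb 1\{\ast\in T\text{ or }[L]\subseteq T\},$$

for which $\mathbb E\,\phi(\Pi_{\mu_{g,p}})=f_2(g,p)$. Every $S$ with $|S|\le\beta k+L$ then has $V(S)\le\Psi_2(c,d)+\epsilon$. □

## C PROBABILISTIC COMPETENCES AND THE LOGARITHMIC SURROGATE

**Sampling access.** Suppose that outcomes $(a_q,B_q)$ can be sampled but are not listed. By Hoeffding's inequality and a union bound, $O(t\log(K+1)/\epsilon^2)$ samples estimate every portfolio of size at most $t$ within $\epsilon$, with probability at least $0.99$. Take $t$ to be the larger of the two budgets in Theorem 1(a).

The function $f$ is $\beta L$-Lipschitz, and so is its envelope. Running the algorithm on the sample therefore gives true value at least $\Psi(\mathrm{OPT})-(1+\beta L)\epsilon$.

This also covers the conditional splice-capable value of Anonymous (2027). Under their Assumption 8, with $\Phi$ denoting the anchor, it equals

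$$V^\ddagger_{\mathcal H}(S)=\mathbb E\prod_\ell\max_{m\in S\cup\{\Phi\}}\alpha_{m\ell}.$$

Set $a_\ell=\alpha_{\Phi\ell}$. For each $\ell$ with $a_\ell<1$, draw $\theta_\ell$ independently and uniformly from $(a_\ell,1]$, and let member $m$ solve $\ell$ when $\alpha_{m\ell}\ge\theta_\ell$. The resulting assembly value is exactly $V^\ddagger_{\mathcal H}$. In the instances of Theorem 1(b), members are deterministic given the query and there are no prerequisites, so all the assembly objectives of that paper equal $V$.

**Greedy on the surrogate does not attain the curve.** Without prerequisites, the surrogate is $\mathbb E\sum_\ell\log\max_{m\in S\cup\{\Phi\}}\alpha_{m\ell}$. Let the anchor have competence $\eta\in(0,1/3)$ everywhere, put $p=1/\lceil L\ln(1/\eta)\rceil$, and divide the queries into $k$ groups of equal weight. Give each group two members:

- The first has competence $3\eta$ on the first subgoal of every query in the group.
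- The second solves a fraction $p$ of the group's queries completely.

All other competences are zero. The first kind has surrogate gain $(\ln3)/k$, and the second has gain at most $1/k$. Greedy therefore takes the $k$ members of the first kind and obtains $V^\ddagger_{\mathcal H}=3\eta^L$.

The optimum is at least $p$. For fixed $L$ and $\eta\to0$, the curve at this optimum is $\Omega\big((\ln(1/\eta))^{-L}\big)$, which exceeds the greedy value by an unbounded factor.
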